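\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\cB}{\mathcal B}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\G}{\mathbb G}
\newcommand{\eps}{\varepsilon}
\newcommand{\dis}{\operatorname{dis}}

\title{Limit Laws and Exact Inference for Conditional Moment Inequalities that Bind on an Analytic Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Armstrong (2011) found the limit law of the Kolmogorov--Smirnov statistic for a conditional moment inequality that binds at finitely many regular points. He left open the case of an infinite, lower dimensional contact set. This paper treats every conditional mean that is locally a power of a real analytic function times a positive continuous factor. The contact set may have any dimension and any singularities. Exactly three orders of magnitude occur: $n^{-\beta}$, $(\log\log n/n)^{\beta}$ and $(\log n/n)^{\beta}$, where $\beta\in(1/2,1)$ is determined by the geometry of the conditional mean. In the first case the limit is the supremum of a Gaussian process with drift, and Armstrong's theorem is a special case. In the other two the limit is Gumbel, except at ties, where I describe the subsequential limits and show that they can differ. Boundedness of the data is replaced by a moment condition whose exponent cannot be lowered. A single bootstrap test is asymptotically exact in all three cases, with no estimate of the rate.
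\end{abstract}

\section{Introduction}

Many partially identified models restrict a parameter $\theta$ through an inequality $E(m(W_i,\theta)|X_i)\ge 0$, and confidence regions are obtained by testing it at each $\theta$. Fix $\theta$, write $Y_i=m(W_i,\theta)$, and suppose that the pairs $(X_i,Y_i)$ are iid with $X_i\in\mathbb R^d$. For scalar $Y_i$, the Kolmogorov--Smirnov (KS) statistic is
\[
T_n=-\inf_{s,t}\frac1n\sum_{i=1}^n Y_iI(s<X_i<s+t).
\]
Its null distribution depends on $\mu(x)=E(Y_i|X_i=x)$ near the contact set $\{\mu=0\}$. If this set has probability zero, the root-$n$ limit is degenerate.

Theorem 1 of Armstrong (2011) gives a nondegenerate limit for $n^{(d+2)/(d+4)}T_n$ when $Y_i$ is bounded, the contact set is finite, and the Hessian of $\mu$ is positive definite there. His Theorem 6 allows $\mu$ to grow like any power of the distance to a contact point. Section 10 of that paper leaves open contact sets that are infinite but of dimension less than $d$. Such sets arise in simple models. For instance, if the mean of the upper endpoint in an interval regression depends on a single index, a tangent regression plane touches it along a hyperplane.

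I derive the rate and the asymptotic distribution of $T_n$ whenever $\mu=\rho|F|^a$ near the contact set, with $F$ real analytic and $\rho$ positive and continuous. No rank or transversality condition is imposed. Since $\rho$ need not be smooth, the class contains Armstrong's twice differentiable means. It also contains means that vanish on curves, surfaces and singular varieties, or at isolated points with a singular Hessian.

Theorem \ref{main} shows that there are three types of behavior. Only the first has a pure power rate. In the other two, $T_n$ divided by its rate converges to a constant, and the random fluctuations appear at second order. Theorem \ref{boot} gives a test that is exact for all three types. Theorem \ref{manifold} gives explicit constants for a class of contact manifolds and needs only two derivatives.

Section \ref{overview} describes the ideas informally. Sections \ref{dist}--\ref{shapes} state the results, Section \ref{disc} discusses their limits, and Section \ref{concl} concludes. The appendix contains the proofs.

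\subsection{Related Literature}

The closest paper is Armstrong (2011), whose results I cite by their arXiv numbering. The root-$n$ theory is in Andrews and Shi (2013). Armstrong (2014), Armstrong and Chan (2016) and Chetverikov (2018) study variance weighted statistics. For such a statistic, Armstrong and Chan obtain a Gumbel limit when $\mu\equiv0$ and a bound otherwise. Chernozhukov, Lee and Rosen (2013) and Lee, Song and Whang (2018) use nonparametric estimates of $\mu$ directly. I know of no earlier nondegenerate limit for $T_n$ with an infinite contact set of probability zero.

Gumbel limits for Gaussian scans over boxes are due to Kabluchko (2011) and Sharpnack and Arias-Castro (2016), and Qiao and Polonik (2018) treat fields on manifolds. These papers use local stationarity to compute exact tail constants. I use the concavity inequality of Ehrhard (1983) instead. It gives the shape of the limit at any singularity, but not a closed form for the centering.

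Several tools are borrowed. Peeling, and the separate treatment of boxes far from the contact set, follow Armstrong (2011). The Gaussian approximation rests on Chernozhukov, Chetverikov and Kato (2017). Markov-type inequalities for analytic functions are known from Roytwarf and Yomdin (1997) and Brudnyi (1999). Shifted partitions go back to Hochbaum and Maass (1985). Drton (2009) and Watanabe (2009) apply real algebraic and analytic geometry to other singular problems in statistics. The bootstrap uses a smooth estimate of the drift, an idea of Cattaneo, Jansson and Nagasawa (2020) for cube root asymptotics.

\subsection{Notation and Definitions}

All limits are for a fixed distribution of the data. A test is asymptotically exact if its rejection probability tends to its nominal level. I write $E_n$ for the sample mean and ``whp'' for ``with probability tending to one.'' Positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

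A \emph{box} is a set $B=[s,s+t]=\prod_{l}[s_l,s_l+t_l]$ with all $t_l>0$. Its volume is $|B|$, and $t\circ u$ is the coordinatewise product. Boxes carry the metric
\[
\Delta(B,B')=|B\triangle B'|/|B\cup B'|.
\]
For a family $\mathcal F$ of boxes, $N(\mathcal F)$ is the largest number of members at mutual distance at least $1/2$. White noise with intensity $\psi$ is the centered Gaussian process with covariance $\int_{B\cap B'}\psi$.

\emph{Definable} means globally subanalytic; the facts I need are listed in the appendix. A function is \emph{tame} if it is a uniform limit of bounded definable functions. Continuous functions on a box are tame, and the reader may keep that case in mind.

\section{Overview of Results}\label{overview}

This section is informal. On a box of volume $v$, the sample moment has noise of order $\sqrt{v/n}$ and mean of order $v\sup_B\mu$. The boxes that matter are the flattest ones, those on which $\sup_B\mu$ is nearly as small as their volume allows. For analytic $\mu$, this smallest value is of order $v^\kappa$ for some $\kappa>0$. Equating noise and mean gives $v=n^{-1/(1+2\kappa)}$, and a statistic of order $n^{-\beta}$ with $\beta=(1+\kappa)/(1+2\kappa)$.

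It remains to count the essentially different flat boxes. They may be pinned near finitely many positions and shapes (type I). They may be pinned in position but free to change their aspect ratio, which gives logarithmically many (type II). Or they may slide, which gives polynomially many (type III). A maximum over $N$ nearly independent boxes replaces $n$ by $n/\log N$. The following examples, with $d=2$ and support $[-2,2]^2$, are verified in the appendix.

\begin{center}
\begin{tabular}{llccl}
$\mu(x)$ & contact set & $\kappa$ & type & order of $T_n$\\\hline
$x_1^2$ & coordinate axis & $2$ & I & $n^{-3/5}$\\
$(x_1^2+x_2^2-1)^2$ & circle & $4/3$ & I & $n^{-7/11}$\\
$x_1^2x_2^2$ & cross & $2$ & II & $(\log\log n/n)^{3/5}$\\
$(x_1-x_2)^2$ & diagonal & $1$ & III & $(\log n/n)^{2/3}$\\
$(x_1-x_2)^2+x_1^4$ & one point & $1$ & III & $(\log n/n)^{2/3}$
\end{tabular}
\end{center}

The last three have Gumbel limits. The table shows that the dimension of the contact set determines neither the rate nor the type.

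\section{Asymptotic Distribution of the KS Statistic}\label{dist}

I first take $Y_i$ scalar. Let $\sigma^2(x)=E(Y_i^2|X_i=x)$.

\begin{assumption}\label{a1}
There are a closed product of intervals $\cX\subseteq\mathbb R^d$, possibly unbounded, with $P(X_i\in\cX)=1$, and disjoint boxes $K_1,\dots,K_\ell\subseteq\cX$ with union $K$, such that the following hold.
\begin{itemize}
\item[i.)] $\mu$ is bounded below by a positive constant on the closure of $\cX\setminus K$.
\item[ii.)] On $K$, $X_i$ has a density $f$, and $f$ and $\sigma^2$ are continuous and positive.
\end{itemize}
\end{assumption}

\begin{assumption}\label{a2}
On each $K_k$, $\mu=\rho|F_k|^{a_k}$, where $a_k>0$ and $\rho$ is tame with $\inf\rho>0$. The function $F_k$ is real analytic on a neighborhood of $K_k$. It has a zero in $K_k$ but does not vanish identically there.
\end{assumption}

One may take $K=\cX$, so the contact set may reach the boundary of a rectangular support. Let $\cB$ be the set of boxes contained in $K$, and put
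\[
g(B)=EY_iI(X_i\in B),\qquad \nu(B)=EY_i^2I(X_i\in B).
\]
Define $\kappa$, whose existence is part of Lemma \ref{geom}, by
\begin{equation}\label{kappa}
\inf\Big\{\sup_B\mu:\ B\in\cB,\ |B|=v\Big\}\asymp v^\kappa\qquad(v\downarrow0).
\end{equation}
Set
\[
\beta=\frac{1+\kappa}{1+2\kappa},\qquad \omega=\frac1{1+\kappa},\qquad v_n=n^{-1/(1+2\kappa)},\qquad c_\omega=\tfrac12\,\omega^\omega(2-\omega)^{2-\omega}.
\]
The flatness of a box and the number of flat boxes are measured by
\[
q(B)=c_\omega\frac{\nu(B)}{g(B)^\omega},\qquad N(v,y)=N\big(\{B\in\cB:\ \nu(B)=v,\ q(B)\ge y\}\big).
\]

\begin{lemma}\label{geom}
Under Assumptions \ref{a1} and \ref{a2}, (\ref{kappa}) holds for some $\kappa>0$, $q$ is bounded, and exactly one of the following holds as $v\downarrow0$.
\begin{itemize}
\item[I.] $N(v,y)=O(1)$ for every $y>0$.
\item[II.] $N(v,y)=O(\log^d(1/v))$ for every $y>0$, and $N(v,y)\ge c\log(1/v)$ for some $y>0$.
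\item[III.] $N(v,y)\ge v^{-c}$ for some $y>0$.
\end{itemize}
\end{lemma}

Let $L_n$ equal $1$, $\log\log n$ or $\log n$ according to the type. In types II and III define, with $\log0=-\infty$,
\[
A(y)=\lim_{y'\uparrow y}\limsup_{n\to\infty}\frac{\log N(v_n,y')}{L_n},\qquad
\Lambda=\max_{y>0}\,yA(y),\qquad \cY=\{y:\ yA(y)=\Lambda\}.
\]
The function $A$ is nonincreasing, left continuous and bounded above. It is positive near zero and equals $-\infty$ for large $y$. Hence $0<\Lambda<\infty$, and $\cY$ is a nonempty compact subset of $(0,\infty)$.

\begin{assumption}\label{a3}
$E(|Y_i|^p|X_i)$ is bounded for some $p>2+1/\kappa$.
\end{assumption}

For vector $Y_i$, the statistic is formed componentwise. Each component $j$ has its own set $K^j$, exponent and type.

\begin{assumption}\label{a4}
For $j\ne j'$, $E(Y_{i,j}Y_{i,j'}|X_i=x)$ is continuous on $K^j\cap K^{j'}$. Unless both components are of type I, its absolute value is less than $\sigma_j(x)\sigma_{j'}(x)$ at common contact points.
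\end{assumption}

\begin{theorem}\label{main}
Suppose that Assumptions \ref{a1}--\ref{a3} hold.
\begin{itemize}
\item[i.)] In type I there are finitely many families of boxes $B_m(v)=[s^m(v),s^m(v)+t^m(v)]\subseteq K_{k(m)}$, with $|B_m(v)|=v$, such that the limits
\begin{align*}
\phi_m(u)&=\lim_{v\downarrow0}v^{-\kappa}(\mu fI_{K_{k(m)}})(s^m(v)+t^m(v)\circ u),\\
\psi_m(u)&=\lim_{v\downarrow0}(\sigma^2fI_{K_{k(m)}})(s^m(v)+t^m(v)\circ u)
\end{align*}
exist for all $u\in\mathbb R^d$, and
\[
n^\beta T_n\stackrel{d}{\to}Z=\max_m\sup_U\Big[\mathbb W_m(U)-\int_U\phi_m\Big].
\]
Here $U$ ranges over all boxes and the $\mathbb W_m$ are independent white noises with intensities $\psi_m$. The variable $Z$ is finite and positive, and has a continuous distribution function.

\item[ii.)] In types II and III there are constants $b_n$ with $b_n/L_n\to\Lambda$, and probability measures $w_n$ on $\cY$, such that for every $z\in\mathbb R$
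\[
P\big(nT_n^{1/\beta}-b_n\le z\big)-\exp\Big(-\int e^{-z/y}\,w_n(dy)\Big)\to0.
\]
In particular, $(n/L_n)^\beta T_n\stackrel{p}{\to}\Lambda^\beta$. If $\cY=\{y^*\}$, then $(nT_n^{1/\beta}-b_n)/y^*$ converges in distribution to the standard Gumbel law.

\item[iii.)] Let $Y_i$ be a vector whose components satisfy Assumptions \ref{a1}--\ref{a4}. Then the normalized type I components converge jointly. The other normalized components are asymptotically independent of them and of each other.
\end{itemize}
\end{theorem}

To recover Armstrong's Theorem 1, let $K_k$ be a small cube around the contact point $x_k$ and let $V(x_k)$ be the Hessian of $\mu$ there. Take $F_k(x)=\frac12(x-x_k)'V(x_k)(x-x_k)$ and $a_k=1$. Then $\rho=\mu/F_k$ extends continuously, $\kappa=2/d$, and the type is I. The $B_m(v)$ can be taken to be cubes with a corner at a contact point, and $-Z$ is his limit.

For his Theorem 6, take $F_k=\|x-x_k\|^2$. Then $\rho$ is a continuous function of $x$ plus a continuous function of $(x-x_k)/\|x-x_k\|$, so it is tame. In both comparisons I leave aside contact points at which the density or the variance vanishes.

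The exponent in Assumption \ref{a3}, which is $(d+4)/2$ in the setting of his Theorem 1, cannot be lowered. Suppose that $P(Y_i<-t|X_i)\ge ct^{-p}$ on $K$ for large $t$, with $p<2+1/\kappa=1/(1-\beta)$. A box that isolates the most negative observation in $K$ gives $T_n\ge n^{1/p-1}/\log n$ whp. This is of larger order than $(L_n/n)^\beta$.

\section{Inference}\label{inf}

The quantities in Theorem \ref{main} need not be estimated. Let $S_n=\max_jT_{n,j}$, let $\hat\mu_j\ge0$ be an estimate of $\mu_j$, and let $e_i$ be iid standard normal variables independent of the data. Let $\hat c_{1-\alpha}$ be the conditional $1-\alpha$ quantile of
\[
S_n^*=\max_j\sup_{s,t}E_n\big(e_iY_{i,j}-\hat\mu_j(X_i)\big)I(s<X_i<s+t).
\]
The test rejects when $S_n>\max\{\hat c_{1-\alpha},\,n^{-1}\log^2n\}$. Call a component \emph{slack} if $\inf\mu_j>0$.

\begin{theorem}\label{boot}
Let $Y_i$ be bounded and $0<\alpha<1$. Suppose that each component is slack, or satisfies Assumptions \ref{a1} and \ref{a2}, or satisfies the conditions of Theorem \ref{manifold} below. If all components are slack, the rejection probability tends to zero. Otherwise, let $\beta$ be the smallest exponent among the components that are not slack. If, for some $\eta>0$,
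\begin{equation}\label{rate}
\max_{i,j}|\hat\mu_j(X_i)-\mu_j(X_i)|=O_p(n^{\beta-1-\eta}),
\end{equation}
then the rejection probability tends to $\alpha$.
\end{theorem}

Since $\beta>1/2$, an estimator with error $n^{-1/2+o(1)}$ satisfies (\ref{rate}) for every $\beta$ at once. This yields one test that is exact at every binding analytic null.

\begin{corollary}\label{cor}
Suppose that $X_i$ is supported on a box $\cX$ on which $f$ and the $\sigma_j^2$ are continuous and positive, and that $Y_i$ is bounded. Suppose that each $\mu_j$ is analytic near $\cX$ and nonnegative on $\cX$. Let $\tilde\mu_j$ be the least squares polynomial fit of degree $\lceil\log^2n\rceil$ in each variable, and set $\hat\mu_j=\max\{\tilde\mu_j-n^{-1/2}e^{\sqrt{\log n}},0\}$. Then the rejection probability tends to $\alpha$ if some $\mu_j$ has a zero in $\cX$, and to zero otherwise.
\end{corollary}

Because $\hat\mu_j\ge0$, the critical value is $O_p(n^{-1/2})$ whether or not the null holds. The test is therefore consistent against fixed alternatives.

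\section{Other Shapes of the Conditional Mean}\label{shapes}

Analyticity is used only to compare and count boxes. For a contact manifold with no tangent along a coordinate axis, this can be done directly.

\begin{theorem}\label{manifold}
Suppose that Assumption \ref{a1} holds, and that Assumption \ref{a3} holds with $\kappa=2/d$. Suppose that $\mu$ extends from $K$ to a nonnegative $C^2$ function on an open set, whose zero set is a $C^1$ submanifold $\mathcal M$ of dimension $d_0\ge1$. Let $\mathcal M\cap K$ be nonempty and equal to the closure of $\mathcal M\cap\operatorname{int}K$. Suppose that on $\mathcal M$ the Hessian $V(x)$ has rank $d-d_0$ and positive diagonal entries. Define
\[
y^*=\frac12\Big(\frac{24}{d+2}\Big)^{\frac d{d+2}}\Big(\frac{d+4}{d+2}\Big)^{\frac{d+4}{d+2}}\max_{x\in\mathcal M\cap K}\sigma^2(x)\Big(\frac{f(x)^2}{\prod_lV_{ll}(x)}\Big)^{\frac1{d+2}}.
\]
Then there are constants $b_n$, with $b_n/\log n\to d_0y^*/(d+4)$, such that
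\[
P\big(nT_n^{(d+4)/(d+2)}-b_n\le y^*z\big)\to\exp(-e^{-z})\qquad\text{for all }z.
\]
\end{theorem}

The power of $n$ is the same as for a single contact point, but the logarithm cannot be ignored. Consider subsampling with the rate $n^\beta$, $\beta=(d+2)/(d+4)$, and subsample size $\lceil n^a\rceil$, $0<a<1$. After division by $(\Lambda\log n)^\beta$, the statistic tends to $1$. By Markov's inequality, every subsampling quantile tends to $a^\beta<1$ on the same scale. So this test, which is exact for finite contact sets, rejects a true null whp in the setting of Theorem \ref{manifold}.

\section{Discussion}\label{disc}

The set $\cY$ has more than one element only at a tie $y_1A(y_1)=y_2A(y_2)=\Lambda$, where a smaller number of flatter boxes exactly offsets a larger number of less flat ones. At a tie, the dependence of $w_n$ on $n$ cannot be removed.

\begin{proposition}\label{tie}
There is a distribution satisfying Assumptions \ref{a1}--\ref{a3} for which $nT_n^{1/\beta}-b_n$ does not converge in distribution for any constants $b_n$.
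\end{proposition}

Two limitations remain. First, $b_n$ is explicit only to first order. It can be taken to be the $e^{-1}$ quantile of $n\tilde T_n^{1/\beta}$, where $\tilde T_n$ is the Gaussian statistic (\ref{gauss}) below, but I give no further expansion. Second, the results are pointwise in the distribution, as are those of Armstrong (2011). I make no claim about uniform size or finite sample accuracy.

\section{Conclusion}\label{concl}

For conditional means with an analytic local model, the KS statistic has one of three types of asymptotic behavior, according to how freely the flattest boxes can move. The known limits for finite contact sets belong to the first type. The other two carry logarithmic factors and have extreme value fluctuations. A multiplier bootstrap with a smooth drift estimate is exact for all three.

\section*{Appendix}

\subsection*{Preliminaries}

Definable sets include semialgebraic sets and the graphs of analytic functions restricted to boxes inside their domains. They are closed under Boolean operations and projections, so suprema over definable families are definable. I use the following facts; see van den Dries and Miller (1996) for the first three.
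\begin{itemize}
\item[(D1)] A definable function of one variable is eventually zero or asymptotic to $bv^r$ as $v\downarrow0$, with $b\ne0$ and $r$ rational. The same holds as $v\to\infty$.
\item[(D2)] In a definable family of sets, the number of connected components is bounded, and the relation of lying in the same component is definable.
\item[(D3)] A definable family of nonempty sets has a definable selection.
\item[(D4)] For a definable family of bounded sets indexed by $v>0$, the Lebesgue measure is eventually zero or asymptotic to $bv^r\log^k(1/v)$ as $v\downarrow0$, with $b>0$ and $k\ge0$ an integer.
\end{itemize}
For (D4), Comte, Lion and Rolin (2000) show that the measure is a polynomial in definable functions and their logarithms. Definable functions of one variable have convergent Puiseux expansions, which gives the stated form.

Besides the inequalities of Bernstein, Dudley, Borell--TIS and Slepian, I use three results on Gaussian vectors.
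\begin{itemize}
\item[(G1)] (Chernozhukov, Chetverikov and Kato 2017, Proposition 2.1, Remark 4.1 and Lemma A.1.) Consider centered vectors of dimension at most $n^C$ with coordinate variances in $[1/2,2]$. For $n$ iid such vectors with coordinates bounded by $n^{1/2-c}$, the distribution function of the normalized sum is uniformly within $o(1)$ of the Gaussian one with the same covariance. The Gaussian distribution function changes by at most $C\delta^{1/3}\log^{2/3}n$ if each covariance changes by at most $\delta$. It changes by at most $C\delta\sqrt{\log n}$ if each argument does.
\item[(G2)] (Ehrhard 1983.) If $\zeta$ is the supremum of countably many jointly Gaussian variables, then $x\mapsto\Phi^{-1}(P(\zeta\le x))$ is concave.
\item[(G3)] (Leadbetter, Lindgren and Rootz\'en 1983, Theorem 4.2.1.) Split a vector of standard normal variables $\xi_a$, with correlations $\varrho_{ab}$, into blocks. Making the blocks independent changes $P(\xi_a\le u_a\text{ for all }a)$ by at most
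\[
\sum\frac{|\varrho_{ab}|}{(1-\varrho_{ab}^2)^{1/2}}\exp\Big(-\frac{u_a^2+u_b^2}{2(1+|\varrho_{ab}|)}\Big),
\]
where the sum is over pairs in different blocks.
\end{itemize}

\begin{lemma}\label{tame}
A function of finitely many tame functions, continuous on the closure of their joint range, is tame. If $h(b,u)$ is tame, so is $\int_{[0,1]^d}h(b,u)\,du$. A tame function of $v>0$ has a limit as $v\downarrow0$.
\end{lemma}
\begin{proof}
The first claim follows by polynomial approximation, and the third from (D1). For the second, we may assume that $h$ is definable. By (D2), the superlevel sets of $h$ in any one coordinate $u_l$ are unions of boundedly many intervals. Replacing the integral in that coordinate by a $k$ point Riemann sum therefore costs at most $C/k$, uniformly in the other variables. Doing this in each coordinate gives a definable approximation.
\end{proof}

Let $\G_j(B)$ be centered jointly Gaussian processes, continuous in the corners of $B$, with
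\[
\operatorname{cov}(\G_j(B),\G_{j'}(B'))=EY_{i,j}Y_{i,j'}I(X_i\in B\cap B').
\]
Dropping the index $j$, put
\begin{equation}\label{gauss}
\tilde T_n=\sup_{B\in\cB}\big[n^{-1/2}\G(B)-g(B)\big],\qquad \xi_B=\G(B)/\sqrt{\nu(B)}.
\end{equation}
Assumption \ref{a1} gives $\nu(B)\asymp|B|$ on $\cB$.

\begin{lemma}\label{box}
\begin{itemize}
\item[a.)] Fix a box $B$ and $\varrho,\delta\in(0,1)$. A $\delta$-separated set of boxes $B'$ with $|B\cap B'|\ge\varrho\sqrt{|B||B'|}$ has at most $(C/(\varrho\delta))^C$ elements.
\item[b.)] If every member of $\mathcal F$ contains a member of $\mathcal F'$ with at least a fixed fraction of its volume, then $N(\mathcal F)\le CN(\mathcal F')$. In particular, for $1\le a\le4$,
\begin{equation}\label{shrink}
N\big(\{B\in\cB:\ v\le\nu(B)\le av,\ q(B)\ge y\}\big)\le CN(v,y/a).
\end{equation}
\item[c.)] On $\cB$, $1-E\xi_B\xi_{B'}\asymp\Delta(B,B')$ and $0\le E\xi_B\xi_{B'}\le C|B\cap B'|/\sqrt{|B||B'|}$. For $\delta\le1/2$ and $\mathcal F\subseteq\cB$,
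\begin{equation}\label{tail}
E\sup_{B':\,\Delta(B,B')\le\delta}|\xi_{B'}-\xi_B|\le C\sqrt{\delta\log(1/\delta)},\qquad
P\Big(\sup_{\mathcal F}\xi_B>u\Big)\le N(\mathcal F)e^{-(u-C)_+^2/2}.
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
(a) The ratio $|B\cap B'|/\sqrt{|B||B'|}$ is a product over coordinates of factors at most one, so each factor is at least $\varrho$. Hence the $l$th sides meet and $\varrho^2\le t_l'/t_l\le\varrho^{-2}$. The endpoints of the $l$th side of $B'$ lie in an interval of length $3t_l/\varrho^2$. Two such boxes are at distance less than $\delta$ if these endpoints agree to within $c\delta\varrho^2t_l$ for all $l$.

(b) Cover $\mathcal F'$ by $N(\mathcal F')$ balls of radius $1/2$. A member of $\mathcal F$ whose sub-box lies in a given ball overlaps the center of that ball as in (a), with a fixed $\varrho$. This proves the first claim. For (\ref{shrink}), shrink $B$ until $\nu(B)=v$, which does not increase $g(B)$.

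(c) The correlation is $\nu(B\cap B')/\sqrt{\nu(B)\nu(B')}$. It lies between $J$ and $\sqrt J$, where $J=\nu(B\cap B')/\nu(B\cup B')$, and $1-J\asymp\Delta(B,B')$. Dudley's bound and (a) give the first part of (\ref{tail}). The Borell--TIS inequality on each of $N(\mathcal F)$ balls gives the second.
\end{proof}

\subsection*{Asymptotic Distribution of the KS Statistic}

Along with Lemma \ref{geom}, I prove the following properties. Here $n$ may be real, and $L_t=L_{16}$ for $t<16$.
\begin{itemize}
\item[(P1)] $|B|\sup_B\mu\le Cg(B)$ on $\cB$.
\item[(P2)] $q\le C$ on $\cB$. Equivalently, $g(B)\ge c|B|^{1+\kappa}$.
\item[(P3)] $\log N(v,y)\le C(L_{1/v}+|\log y|)$ for all $v,y>0$.
\item[(P4)] In types II and III, $\limsup_n L_n^{-1}\log N(v_n,y)\le\liminf_nL_n^{-1}\log N(v_n,y')$ whenever $0<y'<y$. The left side is positive for some $y$.
\end{itemize}
By (P1), $|g(B)-g(B')|\le C\Delta(B,B')(g(B)+g(B'))$. Therefore
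\begin{equation}\label{lip}
|\log(g(B')/g(B))|\le C\Delta(B,B')\qquad\text{when }\Delta(B,B')\le c,
\end{equation}
and the same holds for $\nu$. Applying (\ref{lip}) along a chain of nested boxes gives
\begin{equation}\label{double}
g(B')\le C(|B'|/|B|)^Cg(B)\qquad\text{for }B\subseteq B'\text{ in }\cB.
\end{equation}

\begin{proof}[Proof of Lemma \ref{geom} and (P1)--(P4)]
Write $\|\cdot\|_B$ for the supremum norm on $B$.

\emph{Step 1: a Markov inequality.} Fix $F=F_k$ and a coordinate $l$. The ring of analytic germs at a point is Noetherian. So near each point, some derivative $\partial_l^DF$ is a combination of $F,\dots,\partial_l^{D-1}F$ with analytic coefficients. Differentiating shows that the same holds for every larger $D$ on the same neighborhood. By compactness, there is a $D\ge2$ with $|\partial_l^DF|\le C\sum_{r<D}|\partial_l^rF|$ on $K_k$.

Restrict $F$ to a segment of $K_k$ parallel to the $l$th axis, and rescale it to a function $h$ on $[0,1]$. The segment has bounded length, so $\|h^{(D)}\|\le C\sum_{r<D}\|h^{(r)}\|$. Combine this with the interpolation inequality $\sum_{r<D}\|h^{(r)}\|\le\eps\|h^{(D)}\|+C_\eps\|h\|$ for a small $\eps$. The result is $\|h'\|\le C\|h\|$, and hence
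\begin{equation}\label{markov}
t_l\|\partial_lF\|_B\le C\|F\|_B\qquad\text{for all }B=[s,s+t]\subseteq K_k.
\end{equation}
Thus $|F|\ge\|F\|_B/2$ on a sub-box with sides $ct_l$. This proves (P1).

\emph{Step 2: the exponent.} The function $v\mapsto\min\{\|F_k\|_B:B\subseteq K_k,\ |B|=v\}$ is definable, positive and nondecreasing, and it tends to zero with $v$. By (D1), it is of order $v^{\kappa_k}$ for a rational $\kappa_k>0$. This gives (\ref{kappa}) and (P2) with $\kappa=\max_ka_k\kappa_k$.

Call a box \emph{leading} if it lies in a $K_k$ with $a_k\kappa_k=\kappa$. By Lemma \ref{box}(a), any family of boxes in $\cB$ of volume at least $v$ has $N\le Cv^{-C}$. A box that is not leading has $q(B)\le C|B|^c$. Such boxes therefore contribute at most $Cy^{-C}$ to $N(v,y)$. For fixed $y$ and small $v$ they contribute nothing.

For a leading box, $1-\omega=\kappa\omega$ gives
\begin{equation}\label{qform}
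q(B)=c_\omega\frac{\nu(B)}{|B|}\Big(\frac{|B|^{\kappa_k}}{\|F_k\|_B}\Big)^{a_k\omega}
\Big(\int_{[0,1]^d}\frac{(\rho f|F_k|^{a_k})(s+t\circ u)}{\|F_k\|_B^{a_k}}\,du\Big)^{-\omega}.
\end{equation}
The integral is bounded above and below by Step 1. So $q(B)$ and $\nu(B)/|B|$ are tame functions of a leading box, by Lemma \ref{tame}.

Let $\cA(v,\lambda)$ be the definable family of leading boxes with $|B|=v$ and $\|F_k\|_B\le\lambda v^{\kappa_k}$. For $y\le1\le\lambda$, (\ref{qform}) and Lemma \ref{box}(b) give
\begin{equation}\label{compare}
N(v,y)\le CN(\cA(cv,Cy^{-C}))+Cy^{-C},\qquad N(\cA(v,\lambda))\le CN(cv,c\lambda^{-C}).
\end{equation}

\emph{Step 3: the three types.} Define
\[
\dis(B,B')=\max_l\max\{t_l/t_l',\ t_l'/t_l,\ |s_l-s_l'|/t_l\}.
\]
Let $H(v,\lambda)$ be the supremum of $\dis$ over pairs in a common connected component of $\cA(v,\lambda)$. Let $H_0(v,\lambda)$ be its supremum over pairs in a common component of $\{B\in\cA(v,\lambda):B\text{ has sides }t\}$, for any $t$. An empty supremum is zero.

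Both functions are definable, nondecreasing in $\lambda$, and at most $C/v$. By (D1), each obeys a dichotomy. Either it is at least $v^{-c}$ for some $\lambda$ and all small $v$, or its supremum over $v$ is finite for every $\lambda$. In the latter case that supremum is a definable function of $\lambda$, hence at most $C\lambda^C$ for $\lambda\ge1$.

Suppose that $H_0\ge v^{-c}$ for some $\lambda$. A connected set of translates then sweeps a distance of at least $v^{-c}t_l/2$ in some coordinate $l$. It contains at least $v^{-c}/2$ boxes with disjoint interiors. By (\ref{compare}), the type is III. Property (P3) follows from $N(v,y)\le Cv^{-C}$.

Suppose instead that $H_0\le C\lambda^C$. By (D2) and Lemma \ref{box}(a), the members of $\cA(v,\lambda)$ with given sides have $N\le C\lambda^C$. Every member of $\cA(v,\lambda)$ contains a box whose sides are powers of two and which lies in $\cA(v',C\lambda)$ for some $v'\ge2^{-d}v$. There are at most $C\log^d(e+1/v)$ such shapes. By Lemma \ref{box}(b),
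\[
N(\cA(v,\lambda))\le C\lambda^C\log^d(e+1/v).
\]
Two boxes at distance less than $1/2$ intersect, and their sides agree within a factor of two. If a connected set is covered by $N$ open balls of radius $1/2$, a chain of overlapping balls therefore gives $\dis\le C^N$ on that set. So if $H\ge v^{-c}$ for some $\lambda$, then $N(\cA(v,\lambda))\ge c\log(1/v)$, and the type is II.

In the remaining case, $H\le C\lambda^C$. Then (D2) and Lemma \ref{box}(a) give $N(\cA(v,\lambda))\le C\lambda^C$, and the type is I. In types I and II, (P3) follows from these bounds and (\ref{compare}).

\emph{Step 4: proof of (P4).} Fix $y>0$ and a small $\eps>0$. By tameness, there are definable functions $q_\eps,\nu_\eps$ on leading boxes with $|q_\eps-q|\le\eps$ and $|\log(\nu_\eps/\nu)|\le\eps$. Identify a box with its two extreme corners, and let
\[
\mathcal E_v=\{B\text{ leading}:\ |\log(\nu_\eps(B)/v)|\le2\eps,\ q_\eps(B)\ge y-2\eps\}\subseteq\mathbb R^{2d}.
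\]
Take a leading box with $\nu(B)=v$ and $q(B)\ge y$, and move each face inward by at most $\delta t_l$. For small $\delta=\delta(\eps)$, the resulting boxes lie in $\mathcal E_v$ and within distance $1/5$ of $B$. They form a set of measure $\delta^{2d}|B|^2$. In the other direction, a ball of radius $1/2$ around any $B$ has measure at most $C|B|^2$. With (\ref{shrink}), this gives, for small $v$,
\[
c_\eps N(v,y)\le v^{-2}\operatorname{Leb}(\mathcal E_v)\le CN\big(e^{-3\eps}v,\ (y-3\eps)e^{-6\eps}\big).
\]
By (D4), the logarithm of the middle term at $v=v_n$, divided by $L_n$, has a limit in $[-\infty,\infty]$. Since $\eps$ is arbitrary, the inequality in (P4) follows. Positivity follows from Step 3.
\end{proof}

\begin{lemma}\label{approx}
Suppose that each component satisfies Assumptions \ref{a1} and \ref{a3}, (P1) and (P2). For every $\eps>0$, $P(T_n\le x)-P(\tilde T_n\le x)\to0$ uniformly over vectors $x$ with $x_j\ge\eps n^{-\beta_j}$ for all $j$.
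\end{lemma}
\begin{proof}
\emph{A finite family of sets.} In each coordinate choose $O(n^3)$ cut points, such that every open gap between them has marginal probability at most $n^{-3}$. Include the endpoints of $\cX$ and of all the $K_k$, and a grid of mesh $n^{-3}$ on the sides of the $K_k$. Let $\cR_n$ consist of the empty set and all products of intervals contained in $\cX$ whose endpoints, included or not, are cut points or infinite. This family has at most $n^C$ members. Whp no gap contains the coordinates of two observations. On that event, $\cR_n$ picks out the same subsets of the sample as the sets in the definition of $T_n$.

Fix a component, write $P(R)=P(X_i\in R)$, and discard sets with $P(R)=0$. If $R\in\cR_n$ lies in some $K_k$, it agrees up to a null set with a box of $\cB$, which I call a grid box. Otherwise
\begin{equation}\label{outer}
g(R)\ge cP(R).
\end{equation}
Indeed, $R$ is connected, so each nonempty $R\cap K_k$ meets the closure of $\cX\setminus K$, where $\mu\ge c$. Then (P1) gives $g(R\cap K_k)\ge cP(R\cap K_k)$, and $\mu\ge c$ on $R\setminus K$.

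Call a grid box \emph{relevant} if $\log^{-2}n\le|B|/v_n\le\log^2n$. For all other $R$ and all $x\ge\eps n^{-\beta}$,
\begin{equation}\label{irrel}
n(x+g(R))^2/P(R)\ge c\log^2n.
\end{equation}
To see this, bound the left side below by $cnx$ under (\ref{outer}), by $cv_n/|R|$ for small grid boxes, and by $c(|R|/v_n)^{1+2\kappa}$ for large ones, using (P2).

Let $\Psi_n(x)$ be the probability that $\xi_{j,B}\le\sqrt{n/\nu_j(B)}\,(x_j+g_j(B))$ for all $j$ and all relevant $B$. Thresholds above $\log n$ can be dropped at a cost of $o(1)$. By (G1), $\Psi_n$ is therefore \emph{stable}: it changes by $o(1)$, uniformly, if covariances change by $O(n^{-c})$ and thresholds are multiplied by $1+O(n^{-c})$.

\emph{The sample.} Choose $\eta>0$ with $p(1-\beta-\eta)>1$, and replace $Y_i$ by $Y_iI(|Y_i|\le\bar y_n)$, where $\bar y_n=n^{1-\beta-\eta}$. Whp the sample is unchanged. Each $g(R)$ changes by at most $C\bar y_n^{1-p}\le Cn^{-\beta-\eta}$, and conditional second moments change by $O(n^{-c})$.

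We have $nx/\bar y_n\ge\eps n^\eta$. Bernstein's inequality and (\ref{irrel}) show that a set that is not relevant has $-E_nY_iI(X_i\in R)>x$ with probability at most $e^{-c\log^2n}$. So these sets can be ignored.

For relevant boxes, the centered variables $Y_iI(X_i\in B)/\sqrt{\nu(B)}$ are bounded by $Cn^{1/2-\eta}\log n$. Their covariances, within and across components, differ from those of the $\xi_{j,B}$ by $O(n^{-c})$. By (G1) and stability, $P(T_n\le x)=\Psi_n(x)+o(1)$.

\emph{The Gaussian statistic.} Every $B\in\cB$ lies in a grid box $B'$ with $|B'\setminus B|\le Cn^{-3}$. By Dudley's bound, $\tilde T_n$ is whp within $1/n$ of the maximum over grid boxes. Those that are not relevant can be ignored by (\ref{irrel}). Since $\beta<1$, stability gives $P(\tilde T_n\le x)=\Psi_n(x)+o(1)$.
\end{proof}

It now suffices to prove Theorem \ref{main} for $\tilde T_n$. For $z>0$ put $x=(z/n)^\beta$ and
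\[
u_B(z)=\sqrt{n/\nu(B)}\,(x+g(B)).
\]
Say that $B$ \emph{exceeds} $z$ if $\xi_B>u_B(z)$. Then $n\tilde T_n^{1/\beta}\le z$ if and only if no box exceeds $z$. Direct substitution gives
\begin{equation}\label{ident}
\frac{u_B(z)^2}2=\frac z{q(B)}\,\chi\Big(\frac{g(B)}x\Big),\qquad \chi(r)=\frac{c_\omega(1+r)^2}{2r^\omega}.
\end{equation}
The function $\chi$ has minimum $1$, attained only at $r_*=\omega/(2-\omega)=2\beta-1$.

\begin{lemma}\label{local}
Assume (P1)--(P4). Let $z_n/L_n\to\lambda\in(0,\infty)$ and $x=(z_n/n)^\beta$.
\begin{itemize}
\item[a.)] For each $\eps>0$ there is a compact $Q\subset(0,\infty)^2$ such that, for large $n$, with probability at least $1-\eps$, every box that exceeds $z_n$ has $(q(B),g(B)/x)\in Q$.
\item[b.)] In types II and III, let $Q\subset(0,\infty)^2$ be a compact set on which $A(y)<\lambda\chi(r)/y$. Then whp no box with $(q(B),g(B)/x)\in Q$ exceeds $z_n$.
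\end{itemize}
\end{lemma}
\begin{proof}
(a) Divide $\cB$ into cells on which $q(B)\in(y/2,y]$ and $g(B)/x\in(r/2,r]$, where $y\le C$ and $r$ are powers of two. Put $\zeta=|\log y|+|\log r|$. On a cell, $\nu(B)\in[v,4v]$ with $v=y(rx)^\omega/(4c_\omega)$. By (\ref{shrink}) and (P3), the cell has $\log N\le C(L_n+\zeta)$. By (\ref{ident}), $u_B(z_n)^2\ge cL_ne^{c\zeta}$ on it.

By (\ref{tail}), the cell contains an exceeding box with probability at most $\exp\{C(L_n+\zeta)-cL_ne^{c\zeta}\}$. The sum of these bounds over cells with $\zeta>M$ tends to zero as $M\to\infty$, uniformly in $L_n\ge1$.

(b) Fix $(y,r)\in Q$. Consider the boxes for which $q(B)/y$ and $g(B)/(rx)$ lie in $[e^{-\eps},e^\eps]$. By (\ref{shrink}), they have $N\le CN(v_{n'},ye^{-5\eps})$ for some $n'\asymp n/L_n$, and $L_{n'}/L_n\to1$. By (\ref{tail}) and (\ref{ident}), one of them exceeds $z_n$ with probability at most
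\[
\exp\big\{\big[A(ye^{-5\eps})-e^{-C\eps}\lambda\chi(r)/y+o(1)\big]L_n\big\}.
\]
Since $A$ is left continuous, this tends to zero for small $\eps$. Finitely many such neighborhoods cover $Q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Call a definable curve of boxes $B(v)$ admissible if $B(v)\in\cA(v,\lambda)$ for some $\lambda$ and all small $v$. Admissible curves exist by (D3). Call two of them equivalent if $\dis$ between them stays bounded. Otherwise it tends to infinity, by (D1).

Since $H(v,\lambda)$ is bounded in $v$, inequivalent curves eventually lie in different components of $\cA(v,\lambda)$. By (D2), there are finitely many classes. Choose representatives $B_m(v)$. For each $\lambda$,
\begin{equation}\label{pinned}
\sup_{B\in\cA(v,\lambda)}\min_m\dis(B_m(v),B)=O(1),
\end{equation}
since otherwise (D1) and (D3) would produce a new class.

By (P1) and (\ref{double}), the functions whose limits define $\phi_m$ and $\psi_m$ are bounded for bounded $u$, uniformly in $v$. For fixed $u$ they are tame in $v$, so the limits exist. Put
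\[
B_{m,n}(U)=\big(s^m(v_n)+t^m(v_n)\circ U\big)\cap K_{k(m)}.
\]
Since $n^{\beta-1/2}=v_n^{-1/2}$ and $n^\beta=v_n^{-1-\kappa}$, the scaled objective at this set is
\[
v_n^{-1/2}\G(B_{m,n}(U))-v_n^{-1-\kappa}g(B_{m,n}(U)).
\]
By dominated convergence, its means and covariances tend to those of $\mathbb W_m(U)-\int_U\phi_m$, uniformly over $U\subseteq[-M,M]^d$. Covariances for different $m$ tend to zero, because an overlap of order $v_n$ would force $\dis$ to be bounded. Increments have variance at most $C_M|U\triangle U'|$, so Dudley's bound gives tightness. The maxima $Z_n^M$ over $m$ and $U\subseteq[-M,M]^d$ therefore converge to the corresponding maxima $Z^M$, jointly for finitely many $M$.

Apply Lemma \ref{local}(a) with $z_n=\delta^{1/\beta}$. The boxes that remain have $|B|\asymp v_n$ and $q(B)\ge c$. By (P1) and (\ref{double}), each can be shrunk or enlarged to a member of $\cA(v_n,\lambda)$ for a fixed $\lambda$. By (\ref{pinned}), each equals some $B_{m,n}(U)$ with $U$ in a fixed bounded set. So for any $\delta,\eps>0$ there is an $M$ with
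\[
\limsup_nP\big(n^\beta\tilde T_n>\max\{Z_n^M,\delta\}\big)\le\eps.
\]
Since $Z_n^{M'}\le n^\beta\tilde T_n$, the portmanteau theorem gives $P(Z^{M'}>\max\{Z^M,\delta\})\le\eps$ for every $M'$. Hence $P(Z>\max\{Z^M,\delta\})\le\eps$. This proves that $Z$ is finite and that $n^\beta\tilde T_n\stackrel{d}{\to}Z$.

For $x>0$ we have $0<P(Z^M\le x)<1$, because $\phi_m\ge0$ and zero lies in the support of a centered Gaussian law. By (G2), $Z^M$ has no atom in $(0,\infty)$. The last bound shows that $Z$ has none either.

To exclude an atom at zero, argue as in Theorem 2 of Armstrong (2011). Cut $[0,1]^d$ into $k$ equal slabs. Their noises are independent with variance at least $c/k$, and their drifts are at most $C/k$. So the probability that no slab gives a positive value tends to zero as $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
This proof uses Assumption \ref{a2} only through (P1)--(P4). Write $\tilde U_n=n\tilde T_n^{1/\beta}$.

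\emph{Step 1: $\tilde U_n/L_n\stackrel{p}{\to}\Lambda$.} For $\lambda>\Lambda$, Lemma \ref{local} shows that $\tilde U_n\le\lambda L_n$ whp.

Now let $0<\lambda<\Lambda$, $z=\lambda L_n$ and $x=(z/n)^\beta$. Choose $y\in\cY$ and $y'<y$ with $\lambda/y'<A(y)$, and put $v=y'(r_*x)^\omega/c_\omega$. A box with $\nu(B)=v$ and $q(B)\ge y'$ has $g(B)\le r_*x$, and hence $u_B(z)^2/2\le z/y'$. By (P4), there are at least $\exp\{(A(y)-o(1))L_n\}$ such boxes at mutual distance at least $1/2$.

By Lemma \ref{box}, a fraction $c_\delta$ of them can be chosen with pairwise correlations at most $\delta$. Slepian's inequality, applied against equicorrelated variables, shows that their maximum is at least $\sqrt{2(1-\delta)A(y)L_n}\,(1-o_p(1))$. For small $\delta$, one of them therefore exceeds $z$ whp.

\emph{Step 2: reduction to a net.} Put $x_n=(\Lambda L_n/n)^\beta$. We have $A(y)<\Lambda\chi(r)/y$ outside $\cY\times\{r_*\}$. Apply Lemma \ref{local} with a sequence $z_n$ such that $z_n/L_n\to\Lambda$ and $\tilde U_n>z_n$ whp. A diagonal argument gives $\eps_n\to0$, with $\eps_nL_n\to\infty$, for which two things hold whp. First, $|\tilde U_n/L_n-\Lambda|\le\eps_n$. Second, $\tilde T_n$ equals the supremum over
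\[
\mathcal C_n=\{B\in\cB:\ \operatorname{dist}(q(B),\cY)\le\eps_n,\ |g(B)/x_n-r_*|\le\eps_n\}.
\]
Let $I_n=\{z:|z/L_n-\Lambda|\le3\eps_n\}$. By (\ref{ident}),
\begin{equation}\label{usize}
u_B(z)^2/2=(1+o(1))\Lambda L_n/q(B)\qquad\text{uniformly over }B\in\mathcal C_n,\ z\in I_n.
\end{equation}

Let $\cN_n$ be a maximal $L_n^{-4}$-separated subset of $\mathcal C_n$. Fix $y>0$ and a small $\eps>0$. By Lemma \ref{box}, the number of members of $\cN_n$ with $q(B)\in[y,ye^\eps]$ is at most
\[
L_n^C\exp\{(A(ye^{-2\eps})+o(1))L_n\}\le\exp\{(\Lambda e^{2\eps}/y+o(1))L_n\}.
\]
Cover a neighborhood of $\cY$ by finitely many such intervals, use (\ref{usize}), and let $\eps$ decrease to zero. We obtain $|\cN_n|\le e^{CL_n}$ and
\begin{equation}\label{sum}
\sup_{z\in I_n}\sum_{B\in\cN_n}e^{-u_B(z)^2/2}\le e^{\tau_nL_n}
\end{equation}
for some $\tau_n\to0$. We may take $\tau_n\ge L_n^{-1/2}$.

By (\ref{tail}), the Borell--TIS inequality and a union bound, the largest oscillation of $\xi$ over the $L_n^{-4}$-balls centered in $\cN_n$ is $O_p(L_n^{-3/2})$. Also $\max_{\cN_n}|\xi_B|=O_p(L_n^{1/2})$. On $\mathcal C_n$ we have $\sqrt{\nu(B)/n}\asymp x_nL_n^{-1/2}$ and $g(B)\asymp x_n$. With (\ref{lip}), this shows that passing from $\mathcal C_n$ to $\cN_n$ changes $\tilde T_n$ by $O_p(x_nL_n^{-2})$. It therefore changes $\tilde U_n$ by $O_p(1/L_n)$.

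\emph{Step 3: separated blocks.} Let $\theta_l,\theta_l'$ be independent uniform variables on $[0,1]$, independent of $\G$. Label the box $[s,s+t]$ by the integers
\[
k_l=\lfloor\log t_l+\theta_l\rfloor,\qquad \lfloor s_le^{-k_l}+\theta_l'\rfloor,\qquad l=1,\dots,d.
\]
Put $\eta_n=\sqrt{\tau_n}$. Delete $B$ from $\cN_n$ if some box within distance $\eta_n$ of $B$ has a different label. A box within that distance satisfies $|\log(t_l'/t_l)|\le C\eta_n$ and $|s_l'-s_l|\le C\eta_nt_l$. So each $B$ is deleted with probability at most $C\eta_n$.

By Fubini's theorem, the shifts can be fixed so that the maximizer over $\cN_n$ is deleted with probability at most $C\eta_n$. Let $U_n'$ be the analogue of $\tilde U_n$ for the surviving boxes, set to zero if their maximum is negative. Then $U_n'=\tilde U_n+o_p(1)$.

Group the surviving boxes into blocks $\cD$ by label. By Lemma \ref{box}, each block has at most $L_n^C$ members, and correlations between different blocks are at most $1-c\eta_n$.

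\emph{Step 4: the blocks are asymptotically independent.} Apply (G3) with thresholds $u_B(z)$, $z\in I_n$. For pairs with $|\varrho|\le e^{-3\tau_nL_n}$, the product $|\varrho|(u^2+u'^2)$ is bounded. By (\ref{sum}), these pairs contribute at most $Ce^{-3\tau_nL_n}e^{2\tau_nL_n}\to0$.

For any other pair, order the thresholds so that $u\ge u'$. Then
\[
\frac{u^2+u'^2}{2(1+|\varrho|)}\ge\frac{u'^2}2+\frac{(1-|\varrho|)u^2}4\ge\frac{u'^2}2+c\eta_nL_n.
\]
By Lemma \ref{box}, each box belongs to at most $e^{C\tau_nL_n}$ such pairs. By (\ref{sum}), they contribute at most $C\eta_n^{-1/2}\exp\{(C\tau_n-c\eta_n)L_n\}\to0$.

Let $\pi_\cD(z)$ be the probability that some box of $\cD$ exceeds $z$. These probabilities tend to zero uniformly, by (\ref{usize}) and the bound on the size of a block. Hence
\begin{equation}\label{poisson}
P(U_n'\le z)=\exp\Big(-\sum_\cD\pi_\cD(z)\Big)+o(1)\qquad\text{uniformly over }z\in I_n.
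\end{equation}

\emph{Step 5: the tail of one block.} Let $y_\cD$ be a point of $\cY$ nearest to $\max_{B\in\cD}q(B)$. For $a\in[1/2,2]$ define
\[
h_\cD(a)=\Phi^{-1}\Big(P\Big(\max_{B\in\cD}\,[n^{-1/2}\G(B)-g(B)]\le ax_n\Big)\Big).
\]
Let $u$ be the smallest threshold in the block at this level. Then
\[
1-\Phi(u)\le1-\Phi(h_\cD(a))\le L_n^C(1-\Phi(u)).
\]
Since $u^2\asymp L_n$, it follows that $h_\cD(a)=(1+o(1))u$. Each threshold is proportional to $a+g(B)/x_n$. So, uniformly in $\cD$ and $a$,
\[
\frac{h_\cD(a)}{\sqrt{2\Lambda L_n/y_\cD}}\to\frac{a+r_*}{1+r_*}.
\]
The left side is concave in $a$ by (G2). Its slope over any subinterval of $[3/4,3/2]$ lies between its slopes over $[1/2,3/4]$ and over $[3/2,2]$. All these slopes, however short the subinterval, therefore tend uniformly to $1/(1+r_*)=1/(2\beta)$.

Fix $t\in\mathbb R$. Moving from $z\in I_n$ to $z+t$ changes $a=(z/(\Lambda L_n))^\beta$ by $(1+o(1))\beta t/(\Lambda L_n)$. It therefore changes $h_\cD^2/2$ by
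\[
\frac{2\Lambda L_n}{y_\cD}\cdot\frac1{2\beta}\cdot\frac{\beta t}{\Lambda L_n}+o(1)=\frac t{y_\cD}+o(1).
\]
Mills' ratio now gives, uniformly in $\cD$ and $z\in I_n$,
\begin{equation}\label{hazard}
\pi_\cD(z+t)=(1+o(1))\,e^{-t/y_\cD}\pi_\cD(z).
\end{equation}

The left side of (\ref{poisson}) tends to zero at $(\Lambda-2\eps_n)L_n$ and to one at $(\Lambda+2\eps_n)L_n$. By continuity, some $b_n$ between these points satisfies $\sum_\cD\pi_\cD(b_n)=1$. Let $w_n$ put mass $\pi_\cD(b_n)$ at $y_\cD$ for each $\cD$. Then (\ref{poisson}) and (\ref{hazard}) give the claim for $U_n'$. The approximating distribution functions are uniformly Lipschitz, so the claim holds for $\tilde U_n$. Lemma \ref{approx} transfers it to $T_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(iii)]
For two type I components, it suffices to show that the cross covariances of the local processes converge. If their exponents differ, the two volumes have different orders and the covariances tend to zero. Otherwise a cross covariance has the form
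\[
v^{-1}\int_{B(v)\cap B'(v)}E(Y_{i,j}Y_{i,j'}|X_i=x)f(x)\,dx
\]
at $v=v_n$, for definable curves $B(v)$ and $B'(v)$ of volume $O(v)$. This is tame in $v$ by Lemma \ref{tame}, so it converges.

For independence, approximate each type I statistic by a maximum over a fixed finite set of pairs $(m,U)$ with $\int_U\psi_m>0$. By the proof of (i), the error can be made arbitrarily small in probability. Put all these variables in one block; their thresholds are bounded. Use the blocks of Step 3 for the other components.

It remains to bound the terms of (G3) that join components $j\ne j'$ with $L_{n,j}\ge L_{n,j'}$ and $L_{n,j}\to\infty$. Their correlations are at most $C|B\cap B'|/\sqrt{|B||B'|}$ in absolute value. On the boxes involved, $\sup_B\mu_j$ and $\sup_{B'}\mu_{j'}$ tend to zero uniformly. So $B\cap B'$ is eventually empty or close to the common contact set. Assumption \ref{a4} and the Cauchy--Schwarz inequality then give $|\varrho|\le1-c$.

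The larger squared threshold of each pair is of order $L_{n,j}$. Step 4 now applies with $L_{n,j}$, the larger of the sequences $\tau_n$, and a constant in place of $\eta_n$. Lemma \ref{approx} completes the proof.
\end{proof}

\subsection*{Inference}

\begin{proof}[Proof of Theorem \ref{boot}]
For a slack component, take $K$ empty, so that (\ref{outer}) holds for all $R$. Bernstein's inequality then gives $T_{n,j}=O_p(\log n/n)$. This proves the first claim.

Otherwise, all components satisfy (P1) and (P2) with the largest $\kappa$, which corresponds to $\beta$. Use this common exponent in the proof of Lemma \ref{approx}, and evaluate $\Psi_n$ at equal arguments. Then $P(S_n\le x)=\Psi_n(x)+o(1)$ uniformly over $x\ge\eps n^{-\beta}$. Whp $S_n^*$ is also a maximum over $\cR_n$.

Let $\hat g(R)=E_n\hat\mu(X_i)I(X_i\in R)$. By Bernstein's inequality, whp for all $R\in\cR_n$,
\begin{align*}
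E_nI(X_i\in R)&\le2P(R)+C\log n/n,\\
|E_n\mu(X_i)I(X_i\in R)-g(R)|&\le C\sqrt{g(R)\log n/n}+C\log n/n.
\end{align*}
By (P2) and (\ref{outer}), $P(R)\le Cg(R)^\omega$. Moreover, $n^{\beta-1}g^\omega=(n^{-\beta})^{1-\omega}g^\omega\le n^{-\beta}+g$. Together with (\ref{rate}), these bounds give, whp,
\[
|\hat g(R)-g(R)|\le n^{-c}(n^{-\beta}+g(R))\qquad\text{for all }R\in\cR_n.
\]
Thus $x+\hat g(R)=(1+O(n^{-c}))(x+g(R))$ for $x\ge\eps n^{-\beta}$.

Given the data, the bootstrap noise on $R$ is Gaussian with variance at most $C(P(R)+\log n/n)/n$. By (\ref{irrel}) and $nx\ge\eps n^{1-\beta}$, sets that are not relevant can be ignored. For relevant boxes, Bernstein's inequality shows that whp the normalized sample second moments are within $(nv_n)^{-1/2}\log^Cn=O(n^{-c})$ of the covariances of the $\xi_{j,B}$. By stability, the conditional distribution function of $S_n^*$ is $\Psi_n(x)+o_p(1)$, uniformly over $x\ge\eps n^{-\beta}$.

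Theorems \ref{main} and \ref{manifold} give $\lim_{\eps\downarrow0}\limsup_nP(S_n\le\eps n^{-\beta})=0$. Both approximations therefore hold uniformly over all $x$. Since $\Psi_n$ is continuous, $\hat c_{1-\alpha}$ lies whp between its $1-\alpha-\delta$ and $1-\alpha+\delta$ quantiles, for any small $\delta>0$. Hence $P(S_n>\hat c_{1-\alpha})\to\alpha$. The floor $n^{-1}\log^2n$ is $o(n^{-\beta})$ and has no effect.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Use the tensor Legendre basis on $\cX$. Its size and its supremum norm are at most $\log^Cn$, and its population Gram matrix has eigenvalues at least $c$. By Chebyshev's inequality, the sample Gram matrix is within $o_p(1)$ of it in Frobenius norm. So all leverages are at most $n^{-1}\log^Cn$ whp.

Hoeffding's inequality, conditional on the $X_i$, bounds the noise in all fitted values by $O_p(n^{-1/2}\log^Cn)$. Polynomials approximate an analytic function geometrically in the degree, so the bias at each sample point is $O(\sqrt n\,e^{-c\log^2n})$. Thus (\ref{rate}) holds for every $\beta>1/2$. If no $\mu_j$ vanishes identically, Theorem \ref{boot} applies.

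If some $\mu_j\equiv0$, then whp $\hat\mu_j(X_i)=0$ for all $i$ and all such $j$. For these components, the Donsker and multiplier central limit theorems give the same root-$n$ limit for the statistic and its bootstrap version. This limit has a continuous distribution, by the argument used for $Z$. The other components are $o_p(n^{-1/2})$ in both statistics, by Theorem \ref{main} and the proof of Theorem \ref{boot}.
\end{proof}

\subsection*{Other Shapes of the Conditional Mean}

\begin{proof}[Proof of Theorem \ref{manifold}]
It suffices to verify (P1)--(P4) with $\kappa=2/d$ and $L_n=\log n$, and to compute $A$.

If $\|\mu\|_B$ is small, then $\partial_l^2\mu\ge c$ on $B$, and a second difference gives $\|\mu\|_B\ge ct_l^2$. This bound is trivial when $\|\mu\|_B$ is not small. Taylor's theorem then gives $t_l\|\partial_l\mu\|_B\le C(\|\mu\|_B+t_l^2)\le C\|\mu\|_B$. Property (P1) follows as it did from (\ref{markov}), and (P2) follows from $\|\mu\|_B\ge c|B|^{2/d}$. Property (P3) follows from $N(v,y)\le Cv^{-C}$.

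The Hessian vanishes on the tangent space of $\mathcal M$ and is positive definite on the normal space. So $\mu\ge c\operatorname{dist}(\cdot,\mathcal M)^2$ near $\mathcal M\cap K$. Fix $y>0$. A box with $\nu(B)=v$ and $q(B)\ge y$ has $\|\mu\|_B\le C_yv^{2/d}$. All its sides are therefore of order $v^{1/d}$, and it lies within $C_yv^{1/d}$ of $\mathcal M$. By Lemma \ref{box}(a), $N(v,y)\le C_yv^{-d_0/d}$.

Write the center of such a box as $x+w$, where $x$ is a nearest point of $\mathcal M$. With $V=V(x)$, and $f$ evaluated at the center, Taylor's theorem gives, uniformly as $v\downarrow0$,
\[
g(B)=(1+o(1))\frac{f|B|}2\Big(w'Vw+\frac1{12}\sum_lV_{ll}t_l^2\Big)\ge(1+o(1))\frac{d\,f}{24}\Big(\prod_lV_{ll}\Big)^{1/d}|B|^{1+2/d}.
\]
Equality holds when $w=0$ and $t_l$ is proportional to $V_{ll}^{-1/2}$. Since $\nu(B)=(1+o(1))\sigma^2f|B|$ and $\omega=d/(d+2)$, we get $q(B)\le y^*+o(1)$.

For $y<y^*$, use boxes of the optimal shape centered on a small piece of $\mathcal M\cap\operatorname{int}K$ near a maximizer in the definition of $y^*$. They give $N(v,y)\ge c_yv^{-d_0/d}$. As $v_n=n^{-d/(d+4)}$, (P4) holds, with $A(y)=d_0/(d+4)$ for $y\le y^*$ and $A(y)=-\infty$ otherwise. So $\cY=\{y^*\}$ and $\Lambda=d_0y^*/(d+4)$.
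\end{proof}

\begin{proof}[Verification of the examples in Section \ref{overview}]
Call a box of volume $v$ flat if $\sup_B\mu=O(v^\kappa)$.

For $x_1^2$, we have $\sup_B\mu\asymp(|s_1|+t_1)^2$. So $\kappa=2$, and flat boxes have $t_2\asymp1$ and $|s_1|=O(t_1)$. The type is I.

For the circle, let $\eps=\|x_1^2+x_2^2-1\|_B$ be small. The oscillation over $B$ gives $\eps\ge c\sum_lt_l(|s_l|+t_l)$. One coordinate, say the second, is bounded away from zero. Hence $t_2\le C\eps$, $t_1\le C\sqrt\eps$ and $v\le C\eps^{3/2}$. This order is attained, so $\kappa=4/3$. Flat boxes have $t_1\asymp\sqrt\eps$, $t_2\asymp\eps$, $|s_1|=O(\sqrt\eps)$ and $|s_2|=1+O(\eps)$. The type is I.

For the cross, $\sup_B\mu\asymp\prod_l(|s_l|+t_l)^2$. So $\kappa=2$, and flat boxes are those with $|s_l|=O(t_l)$, of any aspect ratio. This gives $N=O(\log(1/v))$. Also $\int_B\mu\ge|B|^3/144$, with equality for boxes centered at the origin. Put $y^*=c_\omega\sigma^2(0)(144f(0)^2)^{1/3}$. For $y<y^*$, small centered boxes give $N(v,y)\ge c\log(1/v)$. For $y>y^*$, a box with $q(B)\ge y$ has a side bounded away from zero, so $N(v,y)=O(1)$. The type is II and $\cY=\{y^*\}$.

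The diagonal is covered by Theorem \ref{manifold}. Adding $x_1^4$ confines its flat boxes to within $O(v^{1/4})$ of the origin. It increases $g$, but only by a factor $1+O(\delta^4)$ within distance $\delta v^{1/4}$ of the origin. Let $y^*$ be the expression in Theorem \ref{manifold} for the diagonal, evaluated at $x=0$. Then $N(v,y)\asymp v^{-1/4}$ for $y<y^*$, and $N(v,y)$ is eventually zero for $y>y^*$. The type is III and $\cY=\{y^*\}$.
\end{proof}

\subsection*{Ties}

\begin{proof}[Proof of Proposition \ref{tie}]
Let $X_i$ be uniform on a cube in $\mathbb R^3$, and let $K_1,K_2$ be disjoint cubes in two of its corners. On $K_k$, let $\mu$ be the squared distance to a $k$-dimensional affine space that contains no coordinate direction and cuts the support close to that corner. Set $\mu=\sigma^2=1$ elsewhere. Every continuous $\sigma^2>\mu^2$ on $K$ is realized by a bounded $Y_i$.

Let $\tilde T_n^{(k)}$ be the Gaussian statistic restricted to $K_k$. The proof of Theorem \ref{manifold} gives it a Gumbel limit with some scale $y_k^*$ and with $\Lambda_k=ky_k^*/7$. Let $\mathcal S$ be the set of continuous $\sigma^2>\mu^2$ on $K$ for which $y_1^*=2y_2^*$. It is a nonempty open subset of a closed subset of $C(K)$, so it is a Baire space.

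Let $O_m\subseteq\mathcal S$ be the set on which $P(\tilde T_n^{(1)}>\tilde T_n^{(2)})>1-1/m$ for some $n\ge m$. For fixed $n$, bounded $L^1$ convergence of $\sigma^2$ implies weak convergence of $\G$, so this probability is lower semicontinuous. In particular, $O_m$ is open.

It is also dense. Multiply $\sigma^2$ by $1+\eps$ on $K_1$. Then $\Lambda_1>\Lambda_2$, and the inequality holds for some $n\ge m$. Now restore the tie by multiplying $\sigma^2$ on $K_2$ by a continuous factor in $[1,1+\eps]$ that equals $1+\eps$ at a maximizer for $y_2^*$. If the factor equals one outside a small enough neighborhood, the inequality survives.

The same argument applies with the two indices exchanged. By Baire's theorem, there is a $\sigma^2$ for which $\tilde T_n=\tilde T_n^{(1)}$ whp along one subsequence and $\tilde T_n=\tilde T_n^{(2)}$ whp along another. The two subsequential limits have different scales, so no centering gives convergence. Lemma \ref{approx} transfers this to $T_n$.
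\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Andrews, D.~W.~K. and X.~Shi (2013). Inference based on conditional moment inequalities. \emph{Econometrica} 81.
\item Armstrong, T.~B. (2011). Asymptotically exact inference in conditional moment inequality models. arXiv:1112.1024. Published in \emph{Journal of Econometrics} 186 (2015).
\item Armstrong, T.~B. (2014). Weighted KS statistics for inference on conditional moment inequalities. \emph{Journal of Econometrics} 181.
\item Armstrong, T.~B. and H.~P. Chan (2016). Multiscale adaptive inference on conditional moment inequalities. \emph{Journal of Econometrics} 194.
\item Brudnyi, A. (1999). On local behavior of analytic functions. \emph{Journal of Functional Analysis} 169.
\item Cattaneo, M.~D., M.~Jansson and K.~Nagasawa (2020). Bootstrap-based inference for cube root asymptotics. \emph{Econometrica} 88.
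\item Chernozhukov, V., D.~Chetverikov and K.~Kato (2017). Central limit theorems and bootstrap in high dimensions. \emph{Annals of Probability} 45.
\item Chernozhukov, V., S.~Lee and A.~M. Rosen (2013). Intersection bounds: estimation and inference. \emph{Econometrica} 81.
\item Chetverikov, D. (2018). Adaptive tests of conditional moment inequalities. \emph{Econometric Theory} 34.
\item Comte, G., J.-M. Lion and J.-P. Rolin (2000). Nature log-analytique du volume des sous-analytiques. \emph{Illinois Journal of Mathematics} 44.
\item van den Dries, L. and C.~Miller (1996). Geometric categories and o-minimal structures. \emph{Duke Mathematical Journal} 84.
\item Drton, M. (2009). Likelihood ratio tests and singularities. \emph{Annals of Statistics} 37.
\item Ehrhard, A. (1983). Sym\'etrisation dans l'espace de Gauss. \emph{Mathematica Scandinavica} 53.
\item Hochbaum, D.~S. and W.~Maass (1985). Approximation schemes for covering and packing problems in image processing and VLSI. \emph{Journal of the ACM} 32.
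\item Kabluchko, Z. (2011). Extremes of the standardized Gaussian noise. \emph{Stochastic Processes and their Applications} 121.
\item Leadbetter, M.~R., G.~Lindgren and H.~Rootz\'en (1983). \emph{Extremes and Related Properties of Random Sequences and Processes}. Springer.
\item Lee, S., K.~Song and Y.-J. Whang (2018). Testing for a general class of functional inequalities. \emph{Econometric Theory} 34.
\item Qiao, W. and W.~Polonik (2018). Extrema of rescaled locally stationary Gaussian fields on manifolds. \emph{Bernoulli} 24. Preprint arXiv:1510.06833.
\item Roytwarf, N. and Y.~Yomdin (1997). Bernstein classes. \emph{Annales de l'Institut Fourier} 47.
\item Sharpnack, J. and E.~Arias-Castro (2016). Exact asymptotics for the scan statistic and fast alternatives. \emph{Electronic Journal of Statistics} 10.
\item Watanabe, S. (2009). \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press.
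\end{list}

\end{document}
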